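\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Zeta Function Formula\\
for Periodic-Finite-Type Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manada and Kashyap expressed the zeta function of a periodic-finite-type
shift (PFT), described in standard form, in terms of determinants indexed
by binary words up to rotation. We give a short, self-contained proof of
their formula in its full generality. The proof is a single double count,
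and it needs neither a presentation of the shift nor M\"obius inversion.
It also shows that the extra factors occurring for even periods come from
the identity $1+s=(1-s^2)/(1-s)$.
\end{abstract}

\section{Introduction}\label{intro_sec}

Constraints on stored data are usually modeled by sofic shifts, whose
elements are the label sequences of bi-infinite paths in a finite graph.
The most familiar ones are the shifts of finite type (SFT's), in which
finitely many words are banned everywhere. Moision and Siegel \cite{MS}
allowed the ban to depend periodically on the position, and so obtained
the larger class of \emph{periodic-finite-type shifts} (PFT's); see also
\cite{BCMS}.

The periodic sequences of a shift are counted by its zeta function. For
an SFT, this function is the reciprocal of one determinant \cite{BL}.
For a sofic shift, the formula of Manning and Bowen \cite{M},
\cite[Theorem~6.4.8]{LM} uses as many determinants as there are states in
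a deterministic presentation. Manada and Kashyap
\cite[Theorem~III.10]{MK1} found a formula for PFT's in which the number
of determinants is governed by the period alone. The zeta function has
since been used to study the orbit growth of PFT's \cite{NN}.

The proof in \cite{MK1} has two stages. The first counts the sequences of
period $n$ in a PFT of period $T$. It passes to an auxiliary PFT of period
$\gcd(n,T)$, lifts periodic sequences to cycles in the Moision--Siegel
presentation of that shift, applies inclusion-exclusion to the copies of
each state, and identifies every intersection with a set of cycles in a
further graph. The second stage splits the logarithm of the zeta function
according to $\gcd(n,T)$, removes this restriction by M\"obius inversion,
and evaluates the resulting divisor sums by a lemma whose proof is
deferred. The journal version \cite{MK2} also names M\"obius inversion as
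a tool, and we know of no other proof. Our comparisons and statement
numbers refer to \cite{MK1}.

In this paper, we simplify both stages. We count, with signs, the pairs
formed by a periodic sequence and a periodic binary \emph{mask} marking
positions at which no forbidden word begins. Each sequence has a largest
mask, so the signed sum over its masks factors and detects membership in
the PFT. On the other hand, the pairs with a given mask, up to shift, are
counted by a trace. This replaces the first stage. We then note that the
sign attached to a mask is either constant or alternating as $n$ runs
through its periods. In both cases the mask contributes a single
determinant, so the second stage is not needed at all.

Several ingredients are borrowed. The matrices, the role of $\gcd(n,T)$
and the grouping of binary words by rotation are from \cite{MK1}. Our
Lemma~\ref{trace_lem}(b) and equation (\ref{count_eq}) reprove, in
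essence, Lemmas~III.6 and III.8 of that paper. Detecting a periodic
sequence by a signed sum over invariant subsets is the idea behind the
Manning--Bowen formula \cite[Section~6.4]{LM}; we apply it to residue
classes modulo $T$ instead of states. The proof below does not assume any
of these results.

Section~\ref{basic_sec} contains the definitions needed to state the
formula, and Section~\ref{zeta_sec} contains the formula
(Theorem~\ref{zeta_thm}) and its proof.

\section{Basic Background}\label{basic_sec}

Our notation largely follows \cite{MK1}. Let $\Sigma$ be a finite
alphabet, and let $\sigma$ be the shift on bi-infinite sequences
$\x=(x_i)_{i\in\Z}$, given by $\sigma(\x)_i=x_{i+1}$. We say that $\x$
\emph{has period} $n$ if $\sigma^n(\x)=\x$, whether or not $n$ is minimal.
By B\'ezout's identity, a sequence has both periods $n$ and $T$ iff it has
period $\gcd(n,T)$.

Let $T\geq1$, and let $\cF=(\cF^{(0)},\ldots,\cF^{(T-1)})$ be a list of
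finite sets of words. A sequence $\x\in\Sigma^{\Z}$ belongs to the PFT
$\cX=\cX_{\{\cF,T\}}$ if there is an integer $r$ such that, for each $j$,
no word of $\cF^{(j)}$ begins in $\x$ at a position congruent to $r+j$
modulo $T$. The list is in \emph{standard form} if
$\cF=(F,\emptyset,\ldots,\emptyset)$ with $F\subseteq\Sigma^\ell$ for some
$\ell\geq1$. Every PFT can be so described: take $\ell$ large, and let $F$
consist of the words of length $\ell$ that contain a word of some
$\cF^{(j)}$ at offset $j$. As in \cite{MK1}, we assume standard form from
now on. Writing $\x[i]=x_i\ldots x_{i+\ell-1}$, we have $\x\in\cX$ iff, for
some $r$,
$$
\x[i]\notin F \quad\text{for all } i\equiv r \pmod T .
$$

Let $\Omega_T$ contain one word $z=z_0\ldots z_{T-1}$, with $z_0=1$, from
each rotation class of nonzero binary words of length $T$. For
$z\in\Omega_T$, let $z^\infty$ be the bi-infinite sequence whose $i$th
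term is $z_{i\bmod T}$. Let $L_z$ be its least period, that is, the length
of the primitive root of $z$, and put
$$
W_z=z_0+\cdots+z_{L_z-1},\qquad N_z=T/L_z .
$$

The \emph{word-based graph} $\cG_z$ has its states arranged in disjoint
\emph{phases} $\cV^{(0)},\ldots,\cV^{(L_z-1)}$. The phase $\cV^{(q)}$ is a
copy of $\Sigma^\ell$ if $z_q=0$, and of $\Sigma^\ell\setminus F$ if
$z_q=1$. One edge goes from $v\in\cV^{(q)}$ to
$w\in\cV^{((q+1)\bmod L_z)}$ whenever the last $\ell-1$ symbols of $v$ are
the first $\ell-1$ symbols of $w$, and there are no other edges. We will
not need edge labels.

Let $A_z$ be the adjacency matrix of $\cG_z$. Let $B_z$ be the matrix,
indexed by $\cV^{(0)}$, whose $(v,w)$ entry is the number of paths of
length $L_z$ from $v$ to $w$. Thus $B_z$ is the adjacency matrix of the
subgraph that $\cV^{(0)}$ induces in the $L_z$th power of $\cG_z$. An
empty matrix has trace $0$ and determinant $1$.

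\section{The Zeta Function of a PFT}\label{zeta_sec}

Let $P_n(\cX)$ be the set of sequences in $\cX$ that have period $n$. The
zeta function $\zeta_\cX(t)$ is the formal power series defined by
\begin{equation}
\log\zeta_\cX(t)=\sum_{n\geq1}\frac{|P_n(\cX)|}{n}\,t^n .
\label{zeta_def}
\end{equation}
As in the case of an SFT \cite{BL}, determinants will enter through the
identity
\begin{equation}
\log\det(I-sM)=-\sum_{m\geq1}\frac{\tr(M^m)}{m}\,s^m ,
\label{logdet_eq}
\end{equation}
which follows for any complex square matrix $M$ by putting $M$ in
triangular form.

A \emph{mask} is a sequence $\y\in\{0,1\}^{\Z}$ of period $T$. We say that
$\y$ \emph{fits} $\x\in\Sigma^{\Z}$ if $\x[i]\notin F$ whenever $y_i=1$.
An \emph{$n$-pair} is a pair $(\x,\y)$ such that $\y$ is a nonzero mask
that fits $\x$, and both $\x$ and $\y$ have period $n$. We count the
$n$-pairs in two ways, beginning with a signed count by sequence.

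\begin{lemma}\label{mask_lem}
For $n\geq1$ and $d=\gcd(n,T)$,
$$
|P_n(\cX)|=-\sum_{n\text{-pairs }(\x,\y)}(-1)^{y_0+\cdots+y_{d-1}} .
$$
\end{lemma}

\begin{IEEEproof}
Fix $\x\in\Sigma^\Z$ of period $n$. Let $\bu$ be the largest mask that
fits $\x$, namely, $u_i=1$ iff $\x[j]\notin F$ for all
$j\equiv i\pmod T$. Then $\x\in\cX$ iff $\bu$ is nonzero. Moreover, $\bu$
inherits the period $n$ from $\x$, so it has period $d$.

The masks of period $n$ that fit $\x$ are therefore obtained by choosing
bits $y_i\leq u_i$ independently for $0\leq i<d$, and repeating them with
period $d$. Their signs add up to $\prod_{i=0}^{d-1}(1-u_i)$, which is $0$
if $\x\in\cX$ and $1$ otherwise. Discarding the zero mask leaves $-1$ if
$\x\in\cX$ and $0$ otherwise. Now sum over $\x$.
\end{IEEEproof}

Next we count by mask. Every nonzero mask $\y$ is a shift of $z^\infty$
for exactly one $z\in\Omega_T$, which we call the \emph{type} of the pair
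$(\x,\y)$.

\begin{lemma}\label{trace_lem}
Let $z\in\Omega_T$ and $n\geq1$.

(a) The number of $n$-pairs of type $z$ is $\tr(A_z^n)$.

(b) This number is $L_z\tr(B_z^m)$ if $n=L_zm$, and is $0$ if
$L_z\nmid n$. Consequently, $\det(I-tA_z)=\det(I-t^{L_z}B_z)$.
\end{lemma}

\begin{IEEEproof}
A bi-infinite path in $\cG_z$ is specified by its successive words $w_i$
and its phase $q$ at time $0$. The words overlap as required iff
$w_i=\x[i]$ for a (unique) sequence $\x$. Specifying $q$ is the same as
specifying the shift $\y=\sigma^q(z^\infty)$. The phase visited at time
$i$ contains $w_i$ unless $y_i=1$ and $w_i\in F$. So the bi-infinite paths
correspond bijectively to the pairs $(\x,\y)$ in which $\y$ is a shift of
$z^\infty$ that fits $\x$. Shifting the path shifts both $\x$ and $\y$,
and $\tr(A_z^n)$ counts the paths of period $n$. This proves (a).

A shift of $z^\infty$ has period $n$ only if $n=L_zm$ for some $m$. In
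that case, applying $\sigma$ to both coordinates shows that each of the
$L_z$ shifts occurs in equally many $n$-pairs. Those with $\y=z^\infty$
correspond to the closed paths of length $L_zm$ starting in $\cV^{(0)}$,
of which there are $\tr(B_z^m)$. The equality of determinants now follows
from (\ref{logdet_eq}).
\end{IEEEproof}

Comparing the two counts gives the formula. Call $z\in\Omega_T$
\emph{twisted} if $N_z$ is even and $W_z$ is odd.

\begin{theorem}[Manada and Kashyap]\label{zeta_thm}
Let $\cX=\cX_{\{\cF,T\}}$ be any PFT with $\cF$ in standard form. Then
\begin{align*}
\zeta_\cX(t)={}&\prod_{z\in\Omega_T}[\det(I-tA_z)]^{(-1)^{W_z}}\\
&\times\prod_{z\text{ twisted}}\det(I-t^{2L_z}B_z^2).
\end{align*}
\end{theorem}

\begin{IEEEproof}
For an $n$-pair of type $z$, we have $n=L_zm$ and
$d=\gcd(n,T)=L_z\gcd(m,N_z)$. Any $L_z$ consecutive terms of $\y$ add up
to $W_z$, so $y_0+\cdots+y_{d-1}=W_z\gcd(m,N_z)$. Since $\gcd(m,N_z)$ is
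even iff both $m$ and $N_z$ are even, the sign of the pair is
$$
\varepsilon_z(m)=
\begin{cases}
(-1)^m & \text{if $z$ is twisted,}\\
(-1)^{W_z} & \text{otherwise.}
\end{cases}
$$
The two lemmas therefore give
\begin{equation}
|P_n(\cX)|=-\sum_{(z,m):\,L_zm=n}\varepsilon_z(m)\,L_z\tr(B_z^m),
\label{count_eq}
\end{equation}
and (\ref{zeta_def}) becomes
$$
\log\zeta_\cX(t)=-\sum_{z\in\Omega_T}\sum_{m\geq1}
\varepsilon_z(m)\,\frac{\tr(B_z^m)}{m}\,t^{L_zm}.
$$
Apply (\ref{logdet_eq}) to each inner sum, with $s=-t^{L_z}$ if $z$ is
twisted and $s=t^{L_z}$ otherwise. We obtain
\begin{align}
\zeta_\cX(t)={}&\prod_{z\text{ not twisted}}
[\det(I-t^{L_z}B_z)]^{(-1)^{W_z}}\notag\\
&\times\prod_{z\text{ twisted}}\det(I+t^{L_z}B_z).
\label{short_eq}
\end{align}
For twisted $z$, we have $(-1)^{W_z}=-1$ and
$$
\det(I+t^{L_z}B_z)=\frac{\det(I-t^{2L_z}B_z^2)}{\det(I-t^{L_z}B_z)} .
$$
Substituting this in (\ref{short_eq}), and replacing each
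$\det(I-t^{L_z}B_z)$ by $\det(I-tA_z)$ as Lemma~\ref{trace_lem}(b) allows,
completes the proof.
\end{IEEEproof}

Equation (\ref{short_eq}) is itself a convenient form of the theorem: it
has exactly one determinant, of order $|\Sigma|^\ell-|F|$, for each
$z\in\Omega_T$. If $T$ is odd, no word is twisted and the second product
is empty. If $T=2$, then $\Omega_2=\{10,11\}$ and only $11$ is twisted, so
$$
\zeta_\cX(t)=\frac{\det(I+tB_{11})}{\det(I-t^2B_{10})} .
$$
For instance, $\Sigma=\{0,1\}$ and $F=\{1\}$ give $B_{11}=(1)$,
$B_{10}=(2)$ and $\zeta_\cX(t)=(1+t)/(1-2t^2)$. Here $\cX$ consists of the
sequences that vanish at all even positions or at all odd positions. A
direct count gives $|P_n(\cX)|=1$ for odd $n$ and
$|P_n(\cX)|=2^{n/2+1}-1$ for even $n$, in agreement with the formula.

\end{document}
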